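\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newenvironment{proof}{\par\emph{Proof.}}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf Exact model matching for generic linear control systems\\ by static output feedback}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
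\end{center}

\begin{abstract}
A linear plant with $N$ states, $M$ controls, $P$ measurements, $t\ge1$ external inputs and $s\ge1$ regulated outputs is closed by a constant gain. We ask when the whole closed-loop system can be prescribed, up to a change of state coordinates. This extends matrix coefficient assignment to both sides of an input--output equation and to plants of no special form. Let $r=s+t$, $M\le N+s$, $P\le N+t$, and let all coefficients of the plant be generic, including the feedthrough terms of the external channels. Almost all models of order $N$ can be assigned only if $MP\ge Nr+st$. We prove that real gains achieve this if $M\lfloor P/r\rfloor\ge N+r$. For block systems with $N=nr$, $M=mr$, $P=kr$, this gives the necessary and sufficient condition $mk>n$. With $s$ more controls, every stable proper transfer matrix whose observability indices obey an explicit bound is matched exactly, with internal stability. Over the complex numbers, $MP\ge Nr+st$ is itself sufficient when $M,P\le N$ and $N\ge(s+1)(t+1)$.
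\end{abstract}

\section{Introduction}

Let $\K=\R$ or $\K=\C$, and let the linear control system
\begin{equation}\label{sys}
\dot x=Fx+Gu,\quad y=Hx,\qquad x\in\K^N,\quad u\in\K^M,\quad y\in\K^P,
\end{equation}
be closed by linear static output feedback (LSOF) $u=Qy$. The gain has $MP$ entries, and the characteristic polynomial of $F+GQH$ has $N$ free coefficients. For \emph{generic} systems, that is, outside a proper algebraic subset, this count nearly settles the spectrum assignment problem.

\begin{theorem}[\cite{BB} for $\K=\C$, \cite{Wang} for $\K=\R$]\label{t-old}
Let $MP\ge N$ if $\K=\C$, and let $MP>N$ if $\K=\R$. Then, for a generic system \eqref{sys}, every monic polynomial of degree $N$ over $\K$ is the characteristic polynomial of $F+GQH$ for some $Q\in\K^{M\times P}$.
\end{theorem}

When $MP=N$, real pole assignment can fail on an open set of systems \cite{EG}, and so can stabilization \cite{Hao}.

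Zaitsev and Kim \cite{ZK21,ZK25} replaced the scalar coefficients by $s\times s$ matrices. For $N=ns$, $M=ms$, $P=ks$, their problem of arbitrary matrix coefficient assignment (AMCA) asks that $F+GQH$ be similar to a prescribed block companion matrix
\begin{equation}\label{Phi}
\Phi=\begin{bmatrix}
0&I&\ldots&0\\ \vdots&\vdots&\ddots&\vdots\\ 0&0&\ldots&I\\
-\Gamma_n&-\Gamma_{n-1}&\ldots&-\Gamma_1
\end{bmatrix}.
\end{equation}
For state feedback, a criterion was found in \cite{Z26}. For LSOF, a sufficient rank condition is proved in \cite{ZK25} when $F$ is block Frobenius or block Hessenberg and certain blocks of $G$ and $H$ vanish. That construction gives more than similarity. The first block $z$ of the state satisfies $z^{(n)}+\Gamma_1z^{(n-1)}+\ldots+\Gamma_nz=0$. Thus the feedback assigns the differential equation of a variable chosen in advance.

We ask whether this can be done without the special form, and for both sides of a forced equation
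\begin{equation}\label{eq}
z^{(n)}+\Gamma_1z^{(n-1)}+\ldots+\Gamma_nz=\Delta_0w^{(n)}+\ldots+\Delta_nw,\qquad z\in\K^s,\quad w\in\K^t.
\end{equation}
Add to \eqref{sys} an external input $w$ and a regulated output $z$:
\begin{equation}\label{plant}
\dot x=Fx+Gu+Dw,\qquad y=Hx+J_1w,\qquad z=Ex+J_2u+Jw.
\end{equation}
We call \eqref{plant} a \emph{plant}. Genericity of a plant refers to all eight matrices. The closed-loop system from $w$ to $z$ has the system matrix $\cA+\cB Q\cC$, where
\[
\cA=\begin{bmatrix}F&D\\E&J\end{bmatrix},\qquad
\cB=\begin{bmatrix}G\\J_2\end{bmatrix},\qquad
\cC=\begin{bmatrix}H&J_1\end{bmatrix}.
\]
Throughout, $N,s\ge1$, $r:=s+t$, and
\begin{equation}\label{stand}
M\le N+s,\qquad P\le N+t.
\end{equation}
If \eqref{stand} fails, some columns of $\cB$ or rows of $\cC$ are redundant and can be deleted.

\begin{definition}\rm
A \emph{model} is a matrix $\cA_0=\left[\begin{smallmatrix}F_0&D_0\\E_0&J_0\end{smallmatrix}\right]$ partitioned like $\cA$. It is \emph{assignable} if there are $Q\in\K^{M\times P}$ and an invertible $S\in\K^{N\times N}$ such that
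\begin{equation}\label{match}
\diag(S,I_s)\,(\cA+\cB Q\cC)\,\diag(S^{-1},I_t)=\cA_0 .
\end{equation}
The problem of \emph{almost arbitrary model assignment (AAMA) by LSOF is resolvable} for a plant if a generic model is assignable.
\end{definition}

Write \eqref{eq} as $\Gamma(d/dt)z=\Delta(d/dt)w$, and let $\Gamma^{-1}\Delta=\sum_{i\ge0}T_i\lambda^{-i}$. The \emph{model of equation} \eqref{eq} has order $ns$ and is given by
\begin{equation}\label{model}
F_0=\Phi,\qquad D_0=\col(T_1,\ldots,T_n),\qquad E_0=[I\ 0\ \ldots\ 0],\qquad J_0=T_0 .
\end{equation}
Assigning it fixes the eigenvalues, the mode shapes seen in $z$, and the whole transfer matrix. Equality \eqref{match} consists of $(N+s)(N+t)$ equations in $N^2+MP$ unknowns. Hence AAMA is resolvable for a plant only if
\begin{equation}\label{count}
MP\ge Nr+st .
\end{equation}

\begin{remark}\rm
Prescribing the closed-loop transfer matrix is the exact model matching problem, which goes back to \cite{Wol,WD} for state feedback. For static measurement feedback, solvability conditions for an individual plant and model are studied in \cite{KT}, and for disturbance decoupling in \cite{Chen}. The classical result on eigenvectors \cite{Sri} concerns $\max(M,P)$ of the modes. We know of no earlier counterpart of Theorem~\ref{t-old} for model matching.
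\end{remark}

The aim of this work is to prove such a counterpart. For generic real plants we obtain a sufficient condition close to \eqref{count}, which is also necessary for block systems with $r\times r$ blocks and $t\ge1$. The results are stated in Section~\ref{s-main}.

\begin{remark}\rm
The proofs use several known ideas. Perturbing a degenerate feedback built from polynomial solutions of low degree is the method behind the real part of Theorem~\ref{t-old}; see \cite{Wang,RSW,LK}. Surjectivity of a map $Q\mapsto B(\lambda)QC(\lambda)$, used in Section~\ref{s-all}, is the rank condition of \cite{ZK21,ZK25}. Factoring a matrix polynomial by splitting its spectral data is classical \cite{GLR}. The dimension count in Section~\ref{s-complex} follows Schofield \cite{Sch}. In our problem one degeneration does not suffice, because it produces only models that factor in a particular way. The additional steps are Lemma~\ref{l-prod}, which shows that these real products are dense, and Lemma~\ref{l-ift}.
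\end{remark}

\section{Notation and auxiliary statements}\label{s-aux}

In Sections \ref{s-aux}, \ref{s-real} and \ref{s-all}, matrices are real unless stated otherwise. ``Open'' means Zariski open. Limits and closures are Euclidean and, for polynomials, coefficientwise. A list of nonnegative integers is \emph{balanced} if its entries differ by at most one. Such a list is determined, up to order, by its length and sum. We write $d_+=\max(d,0)$.

We use the following notions from \cite{For}. A polynomial matrix $p$ with column degrees $e_j$ is \emph{column reduced} if the leading coefficients of its columns are independent. In that case
\begin{equation}\label{pred}
\deg(pv)=\max_j\,(e_j+\deg v_j).
\end{equation}
It is a \emph{minimal basis} if it also has full column rank at every $\lambda\in\C$. Every polynomial vector in its rational span is then a polynomial combination of its columns. The same terms apply to rows. A row minimal basis $q$ of size $\ell\times\ell'$ and a column minimal basis $p$ of size $\ell'\times(\ell'-\ell)$ are \emph{dual} if $qp=0$. Every minimal basis has a dual, and the degrees of the dual are uniquely determined.

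\begin{lemma}\label{l-dual}
Let $q,p$ be dual minimal bases with degrees $b_i$ and $e_j$, where $0<\ell<\ell'$. The following statements and their transposes hold.

(a) $\sum b_i=\sum e_j$. There are nonzero constants $\gamma,\gamma'$ such that, for all $U,U',L$ of fixed sizes making the matrices square,
\[
\det\begin{bmatrix}q\\U\end{bmatrix}=\gamma\det(Up),\qquad
\det\begin{bmatrix}L&p\\U'&0\end{bmatrix}=\gamma'\det\begin{bmatrix}qL\\U'\end{bmatrix}.
\]

(b) If $d\ge0$ and all $e_j\le d+1$, then $v\mapsto qv$ maps the vectors of degree $\le d$ onto the vectors $f$ with $\deg f_i\le b_i+d$.

(c) Fix any nonnegative degrees $e_j$. Among the $\ell'\times(\ell'-\ell)$ matrices with column degrees $\le e_j$, the minimal bases with exactly these degrees and a balanced dual form a nonempty open set.
\end{lemma}

\begin{proof}
(a) Equality of the sums is proved in \cite{For}. The maximal minors of $q$ and the signed complementary minors of $p$ are proportional, and each family is coprime. This gives the first identity. For the second, take $U$ with $\det(Up)\ne0$ and multiply the first block row by $\col(q,U)$.

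(b) By \eqref{pred}, the kernel has dimension $\sum(d+1-e_j)$. So the image has dimension $\sum(b_i+d+1)$.

(c) Any two lists with equal sums are the degrees of a pair of dual minimal bases \cite{DDMV}, so the set is nonempty. Full rank at all points of the projective line is an open condition. The left null vectors of degree $\le d$ form a space of dimension $\sum(d+1-b_i)_+\ge\big(\sum(d+1-b_i)\big)_+$. Equality holds for all $d\le\sum b_i$ exactly when $(b_i)$ is balanced, and this is again an open condition.
\end{proof}

Call a pencil $\Pi(\lambda)$ \emph{$k$-controllable} if $v\mapsto\Pi v$ maps the vectors of degree $\le k-1$ onto the vectors of degree $\le k$. This condition is open. By the count in Lemma~\ref{l-dual}(b), it means that $\Pi$ is a row minimal basis with all degrees $1$ and with dual degrees $\le k$. The \emph{chain} $\lambda[I_e\ 0]-[0\ I_e]$ of size $e\times(e+1)$ is dual to $\col(1,\lambda,\ldots,\lambda^e)$. Direct sums of chains give $k$-controllable pencils of size $N'\times(N'+\ell)$ whenever $\ell k\ge N'$.

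\begin{lemma}\label{l-gen}
Let a linear map $\mathcal L(\zeta)$ depend polynomially on a parameter $\zeta$ in an affine space. Suppose that $\mathcal L(\zeta_0)$ is onto, $\mathcal L(\zeta_0)\theta_0=0$, and $(\zeta_0,\theta_0)$ satisfies some open condition. Then, for generic $\zeta$, the condition holds for generic $\theta\in\ker\mathcal L(\zeta)$.
\end{lemma}

\begin{proof}
Cramer's rule gives a basis of the kernel that is rational in $\zeta$ and regular at $\zeta_0$. In this basis the condition is open and nonempty.
\end{proof}

\begin{lemma}\label{l-fact}
(a) Let $(\mu_j,v_j)\in\K\times\K^{1\times\ell}$ be a generic finite family. For each set $\mathcal J$ of indices, the module $\{f\in\K[\lambda]^\ell: v_jf(\mu_j)=0,\ j\in\mathcal J\}$ has a column reduced basis with balanced degrees of sum $|\mathcal J|$.

(b) Let $(c_j)$ and $(d_j)$ be balanced lists of length $\ell$ with sums $N$ and $a\le N$. A generic real $\ell\times\ell$ matrix $B$ with column degrees $\le c_j$ has the following property. If $\det B$ has a real root, then $B=gh$ with real polynomial matrices $g,h$, where $g$ has column degrees $d_j$ and $\deg h_{ij}\le c_j-d_i$.
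\end{lemma}

\begin{proof}
(a) Call the family \emph{general} if the $\mu_j$ are distinct and, for all $\mathcal J$ and $d$, the functionals $f\mapsto v_jf(\mu_j)$, $j\in\mathcal J$, have maximal rank on the vectors of degree $\le d$. Only finitely many $d$ matter. For fixed $\mathcal J$ the condition is open, and it holds when the $v_j$, $j\in\mathcal J$, run cyclically through the unit rows. So a generic family is general. The part of degree $\le d$ of the module then has dimension $(\ell(d+1)-|\mathcal J|)_+$, and \eqref{pred} gives (a).

(b) Apply (a) over $\C$ to a general family of $N$ pairs. We get a matrix with column degrees $c_j$, with simple latent roots $\mu_j$, and with left null vectors $v_j$. Simple roots and their null lines vary continuously. Hence the constructible set of complex $B$ whose $N$ roots and left null vectors form a general family has Euclidean interior. It therefore contains a generic real $B$. If such a $B$ has a real root, we can choose a set $\mathcal J$ of $a$ roots that is closed under conjugation. The corresponding module has a real column reduced basis $g$ with degrees $d_j$, and it contains the columns of $B$. Now use \eqref{pred}.
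\end{proof}

Put $\xi=\col(x,u,w)$. Then \eqref{plant} reads $\Pi(d/dt)\xi=0$, $\col(u,y)=Y\xi$, $\col(z,w)=Z\xi$, where
\[
\Pi=[\lambda I-F\ \ {-G}\ \ {-D}],\qquad
Y=\begin{bmatrix}0&I&0\\H&0&J_1\end{bmatrix},\qquad
Z=\begin{bmatrix}E&J_2&J\\0&0&I\end{bmatrix}.
\]
A \emph{triple} $(\Pi,Y,Z)$ consists of any pencil and any two constant matrices of these sizes. It is \emph{equivalent} to $(S_1\Pi S_2,S_3YS_2,ZS_2)$ for constant invertible $S_i$. Denote by $\Pi'$ the coefficient of $\lambda$ in $\Pi$. For a matrix with $r$ rows, the subscript $w$ selects the last $t$ rows.

Suppose that $\Pi'$, the first $M$ rows of $Y$, and $Z_w$ together form an invertible matrix. Then the triple is equivalent to a plant: take these rows as the coordinates $x,u,w$, and subtract from $y$ its term in $u$. The translates of a nonempty open set of triples thus form an open set that contains a plant. Consequently, \emph{a property that is invariant under equivalence and holds for generic triples holds for generic plants.}

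We write feedback as $KY\xi=0$, with $K=[K_u\ K_y]$ of size $M\times(M+P)$. For a plant, the coefficient of $\lambda^N$ in $\det\col(\Pi,KY,Z_w)$ is $\det K_u$. If it is nonzero, the feedback is $u=Qy$ with $Q=-K_u^{-1}K_y$. We denote the closed-loop characteristic polynomial by $\chi_Q$ and the closed-loop transfer matrix from $w$ to $z$ by $T_Q$.

\section{Conditions for model assignment by LSOF}\label{s-main}

Inequalities \eqref{stand} are assumed in all statements.

\begin{theorem}\label{t-real}
Let $\K=\R$ and $t\ge1$. The problem of AAMA by LSOF is resolvable for a generic plant \eqref{plant} if
\begin{equation}\label{suff}
M\lfloor P/r\rfloor\ge N+r\qquad\text{or}\qquad P\lfloor M/r\rfloor\ge N+r .
\end{equation}
\end{theorem}

If $r$ divides $M$ or $P$, condition \eqref{suff} becomes $MP\ge Nr+r^2$. It then differs from the necessary condition \eqref{count} only in the constant term.

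\begin{corollary}\label{c-block}
Let $t\ge1$, $N=nr$, $M=mr$, $P=kr$, and let $\K=\R$ or $\C$. The problem of AAMA by LSOF is resolvable for a generic plant if and only if $mk>n$.
\end{corollary}

\begin{proof}
Since $0<st<r^2$, both \eqref{count} and \eqref{suff} are equivalent to $mk>n$. This settles necessity and the real case. If $mk>n$, Sard's theorem shows that the left side of \eqref{match} is a submersion at some $(Q,S)$ for some real plant. The same then holds for a generic complex plant, and the image of a dominant complex polynomial map contains a nonempty open set.
\end{proof}

With $s$ more controls, we can name the models that are assigned.

\begin{theorem}\label{t-all}
Let $\K=\R$ and $t\ge0$. Let $k$ be a positive integer such that
\begin{equation}\label{suff2}
rk\le P,\qquad (M-s)k\ge N+r .
\end{equation}
Then a generic plant \eqref{plant} has the following properties.

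(a) Let $N=ns$. The model \eqref{model} is assignable for every equation \eqref{eq} such that $[\Gamma\ \ {-\Delta}]$ has no nonzero polynomial right null vector of degree less than $k-1$.

(b) Let $T$ be any proper real $s\times t$ transfer matrix whose minimal realization has all observability indices at most $(N-t(k-1))/s$. Then $T_Q=T$ for some real $Q$. If $T$ is stable, $Q$ can be chosen so that $F+GQH$ is Hurwitz.
\end{theorem}

\begin{remark}\rm
For $t=0$, the restriction in (a) is void. Thus, for $N=ns$, $M=ms$, $P=ks$ and $(m-1)k>n$, a generic variable $z=Ex+J_2u$ of a generic system \eqref{sys} can be made to obey any equation $\Gamma(d/dt)z=0$. For $t\ge1$, a restriction of this kind is unavoidable. If \eqref{model} is assigned, a null vector of degree $d$ gives a nonzero polynomial solution of $\Pi\xi=0$ of degree at most $d$. For a generic plant this forces $d\ge\lfloor N/(M+t)\rfloor$.
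\end{remark}

Over $\C$, no divisibility is needed for an exact criterion.

\begin{theorem}\label{t-complex}
Let $\K=\C$ and $t\ge1$. Suppose that $M+P\le N+r$, or that $M,P\le N$ and $N\ge(s+1)(t+1)$. The problem of AAMA by LSOF is resolvable for a generic plant if and only if $MP\ge Nr+st$.
\end{theorem}

Example~\ref{ex-fail} shows that the assumption on the dimensions cannot simply be dropped.

\section{Proof of Theorem \ref{t-real}}\label{s-real}

Transposing \eqref{match} interchanges $(M,s)$ and $(P,t)$, so we assume the first inequality in \eqref{suff}. Put $k=\lfloor P/r\rfloor$ and discard measurements so that $P=rk$. Put $\alpha=k-1$ and $a=r\alpha$. By \eqref{stand} and \eqref{suff},
\begin{equation}\label{room}
(M-r)k\ge N-a\ge s .
\end{equation}
Let
\[
V=\col(I_r,\lambda I_r,\ldots,\lambda^\alpha I_r),\qquad \Pi_1=\lambda[I_a\ 0]-[0\ I_a].
\]
These are dual minimal bases of sizes $P\times r$ and $a\times P$. We call a triple \emph{split} if
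\begin{equation}\label{split}
\Pi=\begin{bmatrix}\Pi_1&\Pi_{12}\\0&\Pi_2\end{bmatrix},\qquad
Y=\begin{bmatrix}I_P&0\\0&Y_2\end{bmatrix},\qquad Z=[Z_1\ Z_2],
\end{equation}
where $\Pi_2$ has size $(N-a)\times(N-a+M-s)$, and the following conditions hold.

(A) The pencil $\Pi_2$ is $k$-controllable. Denote a dual minimal basis by $p_2$.

(B) The $M\times(M-s)$ matrix $p=Y_2p_2$ is a minimal basis with the same degrees as $p_2$, and its dual $q$ has balanced degrees $b_1,\ldots,b_s$. Thus $\sum b_i=N-a$.

Let $\cS$ be the space of polynomial matrices $\theta$ with $r$ columns such that $\deg\theta\le\alpha$ and $\Pi\theta=0$.

\begin{lemma}\label{l-split}
For a generic triple and generic $\theta\in\cS$, some equivalence makes the triple split and takes $\theta$ to $\col(V,0)$.
\end{lemma}

\begin{proof}
First we show that (A) and (B) define a nonempty open set of pairs $(\Pi_2,Y_2)$. Given (A), the first part of (B) says that $\col(\Pi_2',Y_2)$ and all $\col(\Pi_2(\lambda),Y_2)$, $\lambda\in\C$, are injective. A row $X$ of degree $\le d$ satisfies $Xp=0$ exactly when $A\Pi_2+XY_2=0$ for a unique row $A$ of degree $\le d-1$. So openness follows as in Lemma~\ref{l-dual}(c). For an example, let $\Pi_2$ be a direct sum of $M-s$ chains of lengths $\le k$, which is possible by \eqref{room}. Every matrix with $M$ rows and the column degrees of $p_2$ then has the form $Y_2p_2$, and Lemma~\ref{l-dual}(c) supplies $Y_2$.

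With this pair and $\Pi_{12}=0$, the pencil in \eqref{split} is $k$-controllable, and $\col(V,0)\in\cS$. This is our base point for Lemma~\ref{l-gen}.

Now take any triple and any $\theta=\sum\theta_j\lambda^j\in\cS$. Put $\Theta=[\theta_0\ \ldots\ \theta_\alpha]$ and $\Theta_1=\Pi'[\theta_0\ \ldots\ \theta_{\alpha-1}]$. Comparing coefficients in $\Pi\theta=0$ gives $\Pi\Theta=\Theta_1\Pi_1$. Append to $\Theta$, $\Theta_1$ and $Y\Theta$ the unit columns that complete them to identity matrices at the base point. On an open neighbourhood of that point we obtain three bases. In them, $\theta=\col(V,0)$ and the triple has the form \eqref{split}, except for the upper right block of $Y$. A block column operation removes that block without changing $\theta$, $\Pi_2$ or $Y_2$. The matrices $\Pi_2,Y_2$ are regular functions of the triple and $\theta$ on this neighbourhood, so (A) and (B) are open conditions. Lemma~\ref{l-gen} applies.
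\end{proof}

For an $r\times t$ matrix $B$, let $\wedge B=(\det B_{\cI})_{\cI}$, where $\cI$ runs through the sets of $t$ rows. Put
\[
\varphi(K)=\big(\det\col(\Pi,KY,Z_{\cI})\big)_{\cI}.
\]
This is a vector of polynomials of degree $\le N$. Let $\Omega$ be the closure of the set of real multiples of all $\varphi(K)$. Equivalent triples have the same $\Omega$. For a plant, the matrices $K$ with $\det K_u\ne0$ are dense. Taking a Schur complement, we find that $\Omega$ is the closure of the set of vectors
\begin{equation}\label{omega}
\gamma\,\chi_Q\cdot\wedge\col(T_Q,I_t),\qquad \gamma\in\R,\quad Q\in\R^{M\times P}.
\end{equation}
Let $c_1,\ldots,c_t$ be balanced with sum $N$. Since $N\ge t\alpha$, all $c_j\ge\alpha$.

\begin{lemma}\label{l-limit}
For a generic triple, $\wedge(\omega\widetilde B)\in\Omega$ for all $\omega\in Z\cS$ and all $r\times t$ polynomial matrices $\widetilde B$ with column degrees $\le c_j-\alpha$.
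\end{lemma}

\begin{proof}
Write $\omega=Z\theta$. Since $\Omega$ is closed, we may take $\theta$ and $\widetilde B$ generic. By Lemma~\ref{l-split}, we may assume that the triple is split and $\omega=Z_1V$. By Lemma~\ref{l-dual}(c), $\widetilde B$ is a minimal basis whose dual $\Lambda$ has balanced degrees of sum $N-t\alpha$. The list $(b_i+\alpha)$ is balanced and has the same sum, so we can take it as the list of row degrees of $\Lambda$. The degrees of $p$ are at most $\alpha+1$. Hence Lemma~\ref{l-dual}(b) gives a constant $M\times P$ matrix $L$ with $qLV=\Lambda$.

Take $K=[\eps L\ \ I_M]$. In the determinant defining $\varphi_{\cI}(K)$, multiply the second block column by $\eps$ and divide the second and third block rows by $\eps$. This gives
\[
\eps^{-s}\varphi_{\cI}(K)=\det\begin{bmatrix}\Pi_1&\eps\Pi_{12}\\0&\Pi_2\\L&Y_2\\(Z_1)_{\cI}&\eps(Z_2)_{\cI}\end{bmatrix}.
\]
Let $\eps\to0$. Apply Lemma~\ref{l-dual}(a) to the dual pairs $(\diag(\Pi_1,\Pi_2),\diag(V,p_2))$, $(q,p)$ and $(\Lambda,\widetilde B)$ in turn. The limit equals
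\[
\gamma_1\det\begin{bmatrix}LV&p\\\omega_{\cI}&0\end{bmatrix}
=\gamma_2\det\begin{bmatrix}\Lambda\\\omega_{\cI}\end{bmatrix}
=\gamma_3\det(\omega_{\cI}\widetilde B),
\]
with nonzero constants that do not depend on $\cI$.
\end{proof}

The factor $\omega$ is confined to the space $Z\cS$, which is in general a proper subspace of the $r\times r$ matrices of degree $\le\alpha$. We now let $\omega$ degenerate to rank $s$. This reduces the question to a factorization of a $t\times t$ matrix with no such constraint.

\begin{lemma}\label{l-prod}
For a generic triple, the products $\omega\widetilde B$ of Lemma~\ref{l-limit} are dense among the real $r\times t$ matrices $B$ with column degrees $\le c_j$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Call a constant $t\times r$ matrix $C$ \emph{good} if:

(i) its last $t$ columns are independent;

(ii) $CZ\cS$ consists of all $t\times r$ matrices of degree $\le\alpha$;

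(iii) there is $\omega_0\in Z\cS$ with $C\omega_0=0$ whose first $s$ rows form a minimal basis $W$ with all degrees $\alpha$ and a balanced dual.

We claim that, for a generic triple, a generic $C$ is good. Apply Lemma~\ref{l-gen} to the map $\theta\mapsto(\Pi\theta,CZ\theta)$, with the triple and $C$ as the parameter. This map sends matrices of degree $\le\alpha$ to pairs of degrees $\le k$ and $\le\alpha$, and its surjectivity implies (ii). As a base point take
\[
\Pi=\begin{bmatrix}\Pi_1&0&0\\0&\Pi_3&0\end{bmatrix},\quad
Z=\begin{bmatrix}W_0&0&0\\0&0&I_t\end{bmatrix},\quad C=[0\ I_t],\quad\theta=\col(V,0,0).
\]
Here $\Pi_3$ is $k$-controllable of size $(N-a)\times(N-a+M-r)$, which is possible by \eqref{room}, and $W=W_0V$ is supplied by Lemma~\ref{l-dual}(c). The map is onto at this point, and the conditions on $W$ are open. The claim follows.

\emph{Step 2.} Let $B$ have columns $\beta_1,\ldots,\beta_t$, numbered so that $c_1\ge1$. After a small perturbation, the vectors $\beta_1(0),\ldots,\beta_t(0),\beta_1'(0)$ are independent. Choose $C$ that sends $\beta_1(0)$ to zero and sends $\beta_1'(0),\beta_2(0),\ldots,\beta_t(0)$ to the unit vectors. Then $\det CB=\lambda+O(\lambda^2)$ changes sign. So $\det CB$ has a real root for all nearby $C$ and $B$. Perturb $C$ to make it good. Then perturb $B$ so that $CB$ is generic in the sense of Lemma~\ref{l-fact}(b). It suffices to approximate this $B$.

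\emph{Step 3.} Replace the last $t$ coordinates of $\R^r$ by the rows of $C$. Then $\omega_0=\col(W,0)$ and $B=\col(B_1,B_2)$, where $B_2$ is the former $CB$. Let $\widetilde W$ be dual to $W$, with balanced degrees $f_1,\ldots,f_t$ of sum $s\alpha$. The list $(f_i+\alpha)$ has sum $a\le N$. By Lemma~\ref{l-fact}(b),
\[
B_2=gh,\qquad \deg g_{ij}\le f_j+\alpha,\qquad \deg h_{ij}\le c_j-f_i-\alpha .
\]
The transpose of Lemma~\ref{l-dual}(b) gives $g=\delta_2\widetilde W$ with $\deg\delta_2\le\alpha$. By (ii), there is $\omega_1=\col(\delta_1,\delta_2)\in Z\cS$. The columns of $\widetilde Wh$ have degrees $\le c_j-\alpha$. Also $f_i+\alpha\le\lceil N/t\rceil\le c_j+1$. Hence Lemma~\ref{l-dual}(b) gives a matrix $B_0$ with column degrees $\le c_j-\alpha$ such that $WB_0=B_1-\delta_1\widetilde Wh$. For real $\tau\ne0$,
\[
(\omega_0+\tau\omega_1)(B_0+\tau^{-1}\widetilde Wh)=B+\tau\omega_1B_0 .
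\]
The left side is a product of the required kind, and the right side tends to $B$ as $\tau\to0$.
\end{proof}

We can now finish the proof of Theorem~\ref{t-real}. By Lemmas \ref{l-limit} and \ref{l-prod}, for a generic plant, $\Omega$ contains $\wedge B$ for every $B$ with column degrees $\le c_j$.

A generic model $\cA_0$ is minimal and has controllability indices $c_j$. Its transfer matrix is $T=B_1B_2^{-1}$, where $B=\col(B_1,B_2)$ has column degrees $c_j$ and $\det B_2=\chi:=\det(\lambda I-F_0)$. Thus $\chi\cdot\wedge\col(T,I)$ is a limit of vectors \eqref{omega}. The minors of $\col(T,I)$ include $1$ and, up to sign, all entries of $T$. So along some sequence of gains, $\gamma\to1$, $\chi_Q\to\chi$ and $\chi_QT_Q\to\chi T$. Hence every Markov parameter of $T_Q$ converges to that of $T$.

Choose $N$ independent rows $O_0$ of the observability matrix of the model and $N$ independent columns $R_0$ of its controllability matrix. Let $O,R$ be the same rows and columns for the closed-loop system $(F_Q,D_Q,E_Q,J_Q)$. The matrices $OR$, $OF_QR$, $OD_Q$, $E_QR$ and $J_Q$ consist of entries of Markov parameters. Therefore $OR$ is eventually invertible. For $S=O_0^{-1}O$ we have $S^{-1}=R(OR)^{-1}O_0$, and the left side of \eqref{match} converges to $\cA_0$.

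Thus the assignable models are dense. They form a semialgebraic set by the Tarski--Seidenberg theorem. Its complement is semialgebraic and has no interior, so it lies in a proper algebraic subset. Theorem~\ref{t-real} is proved.

\section{Proof of Theorem \ref{t-all}}\label{s-all}

Again let $P=rk$, $\alpha=k-1$, $a=r\alpha$. Now \eqref{stand} and \eqref{suff2} give $(M-s-r)k\ge N-a\ge s$. In particular, \eqref{room} holds. The proof of Lemma~\ref{l-split} did not use $t\ge1$.

\begin{lemma}\label{l-split2}
A generic plant is equivalent to a split triple with $Z_1=0$ that has the following property.

(C) The map $v\mapsto(\Pi_2v,Z_2v)$ sends the vectors of degree $\le\alpha$ onto the pairs of degrees $\le k$ and $\le\alpha$.
\end{lemma}

\begin{proof}
Condition (C) is open. It holds for $\Pi_2=[\Pi_3\ 0]$ and $Z_2=[0\ I_r]$, where $\Pi_3$ is $k$-controllable of size $(N-a)\times(N-a+M-s-r)$. So some $(\Pi_2,Y_2,Z_2)$ satisfies (A), (B) and (C) together. Take $\Pi_{12}=0$ and $Z_1=0$. At this triple, the map $\theta\mapsto(\Pi\theta,Z\theta)$ is onto. Repeat the proof of Lemma~\ref{l-split} with this map in place of $\theta\mapsto\Pi\theta$. The equality $Z\theta=0$ gives $Z_1=0$.
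\end{proof}

Fix such a plant and its split form. Let $R$ be an $s\times r$ polynomial matrix with row degrees $\le n_i$, where $n_i\ge b_j-1$ for all $i,j$. Let $\mathcal X$ be the space of pairs $(\omega,\Lambda)$ in which $\omega$ is $r\times r$ of degree $\le\alpha$ and $\Lambda$ is $s\times r$ with row degrees $\le b_i+\alpha$. Let $\mathcal Y$ be the space of $s\times r$ matrices with row degrees $\le n_i+\alpha$.

\begin{lemma}\label{l-ift}
Let $\psi$ be an $s\times s$ polynomial matrix with $\deg\psi_{ij}\le n_i-b_j$. Suppose that
\begin{equation}\label{lin}
\mathcal X\to\mathcal Y,\qquad(\omega,\Lambda)\mapsto\psi\Lambda-R\omega,
\end{equation}
is onto, and that its kernel contains a pair $(\omega^0,\Lambda^0)$ for which $\chi^0:=\det\col(\Lambda^0,\omega^0_w)$ has degree $N$. Then there is a real $Q$ such that all smooth closed-loop solutions satisfy $R(d/dt)\col(z,w)=0$, and $\chi_Q$ is as close as desired to the monic multiple of $\chi^0$. If $\det\omega^0$ and $\chi^0$ are coprime, the closed-loop system can also be made observable from $z$.
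\end{lemma}

\begin{proof}
\emph{Step 1.} We seek a constant matrix $L$, a matrix $X$ with row degrees $\le n_i$, and matrices $A_1,A_2$ with row degrees $\le n_i-1$ such that
\begin{align}
A_1\Pi_1+XL&=0,\label{e1}\\
\eps A_1\Pi_{12}+A_2\Pi_2+XY_2&=RZ_2.\label{e2}
\end{align}
Both are equations between matrices with row degrees $\le n_i$. For $K=[\eps L\ \ I_M]$ they give
\begin{equation}\label{ident}
RZ=[\eps A_1\ \ A_2]\,\Pi+XKY,
\end{equation}
which implies the required differential equation.

Let $\eps=0$. The map $(A_2,X)\mapsto A_2\Pi_2+XY_2$ is onto. Indeed, given $f$, the transpose of Lemma~\ref{l-dual}(b) gives $X$ with $Xp=fp_2$. Then $f-XY_2$ annihilates $p_2$, so it equals $A_2\Pi_2$, with the degree bounds given by \eqref{pred}. In the same way, \eqref{e1} can be solved for $A_1$ if $XLV=0$, and $(A_1,L)\mapsto A_1\Pi_1+XL$ is onto if $L\mapsto XLV$ maps onto $\mathcal Y$.

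\emph{Step 2.} Fix $X_*$ for which \eqref{e2} is solvable at $\eps=0$. Since $qp=0$, it is also solvable for
\[
X=X_*+\kappa^{-1}\psi q,\qquad\kappa\ne0 .
\]
By (C) and Lemma~\ref{l-dual}(b), there are linear maps $\omega\mapsto\theta_\omega$ and $\Lambda\mapsto L_\Lambda$, with values of degree $\le\alpha$, such that $\Pi_2\theta_\omega=0$, $Z_2\theta_\omega=\omega$ and $qL_\Lambda=\Lambda$. Multiplying \eqref{e2} by $\theta_\omega$ gives $XY_2\theta_\omega=R\omega$. Define $L$ by $LV=\kappa L_\Lambda-Y_2\theta_\omega$. Then
\[
XLV=\psi\Lambda-R\omega+\kappa X_*L_\Lambda .
\]
This is a perturbation of the surjective map \eqref{lin}. For small $\kappa$ it is onto, and its kernel contains pairs $(\omega^\kappa,\Lambda^\kappa)$ that tend to $(\omega^0,\Lambda^0)$ as $\kappa\to0$.

Thus each small $\kappa\ne0$ gives a solution of \eqref{e1}, \eqref{e2} at $\eps=0$. The derivative with respect to $(A_1,A_2,X,L)$ is onto there: solve the linearization of \eqref{e2} using $(A_2,X)$, and then that of \eqref{e1} using $(A_1,L)$. The implicit function theorem gives real solutions for small $\eps\ne0$, with $L(\eps)\to L$.

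\emph{Step 3.} It remains to check that $K$ defines a gain with the stated properties. Let the subscript $*$ select either all $r$ rows or the last $t$ rows. After scaling block rows and columns by powers of $\eps$, the matrix $\col(\Pi,KY,Z_*)$ tends, as $\eps\to0$, to the first of the matrices
\begin{equation}\label{four}
\begin{bmatrix}\Pi_1&0\\0&\Pi_2\\L&Y_2\\0&(Z_2)_*\end{bmatrix},\quad
\begin{bmatrix}LV&p\\0&(Z_2)_*p_2\end{bmatrix},\quad
\begin{bmatrix}L_{\Lambda^\kappa}&p\\\omega^\kappa_*&\kappa(Z_2)_*p_2\end{bmatrix},\quad
\begin{bmatrix}L_{\Lambda^0}&p\\\omega^0_*&0\end{bmatrix}.
\end{equation}
The second matrix is obtained by restricting the first to $\ker\diag(\Pi_1,\Pi_2)$. To obtain the third, write $\theta_{\omega^\kappa}=p_2\sigma$ with a polynomial $\sigma$, and add the second block column times $\sigma$ to the first. Then multiply the second block column by $\kappa$ and divide the first block row by $\kappa$. These steps preserve injectivity at each $\lambda$. In the square case they preserve the determinant up to a nonzero constant. The fourth matrix is the limit of the third as $\kappa\to0$.

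For $*=w$, the determinant of the fourth matrix is a nonzero multiple of $\chi^0$, by Lemma~\ref{l-dual}(a). Choose $\kappa$ small, and then $\eps$ small. A nonzero multiple of $\det\col(\Pi,KY,Z_w)$ is then close to $\chi^0$, so it has degree $N$. In the original coordinates of the plant, $\det K_u\ne0$. Hence $K$ defines a gain $Q$, and $\chi_Q$ is as required.

Finally, suppose that $\det\omega^0$ and $\chi^0$ are coprime. Take a compact Euclidean neighbourhood of the roots of $\chi^0$ on which $\omega^0$ is invertible. With all $r$ rows selected, the fourth matrix in \eqref{four} is injective on this set. For small $\kappa$ and then small $\eps$, so is $\col(\Pi,KY,Z)$, and the set contains all roots of $\chi_Q$. This is the Hautus test for observability.
\end{proof}

\emph{Proof of part (a).} Take $R=[\Gamma\ \ {-\Delta}]$ and all $n_i=n$. Consider the functionals $f\mapsto vR(\mu)f(\mu)$, $\mu\in\R$, $v\in\R^{1\times s}$, on the $a$-dimensional space of $r$-vectors of degree $<\alpha$. By assumption they have no common nonzero null vector. So for generic $(\mu_j,v_j)$, $j=1,\ldots,a$, they form a basis of the dual space. We may also assume that the $\mu_j$ are distinct, that $\det\Gamma(\mu_j)\ne0$, and that Lemma~\ref{l-fact}(a) applies.

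Let $\psi$ be a column reduced basis of the module of $s$-vectors $f$ with $v_jf(\mu_j)=0$ for all $j$. Its degrees are balanced with sum $a$, so they can be ordered as $n-b_1,\ldots,n-b_s$. By the choice of the functionals, there is $\omega^0=\lambda^\alpha I_r+\ldots$ with $v_jR(\mu_j)\omega^0(\mu_j)=0$ for all $j$. Then $R\omega^0=\psi\Lambda^0$, and $(\omega^0,\Lambda^0)\in\mathcal X$ by \eqref{pred}. Both $\det\psi$ and $\det\omega^0$ have degree $a$ and vanish at all $\mu_j$. From
\[
\det\psi\cdot\chi^0=\det\col(R\omega^0,\omega^0_w)=\det\Gamma\cdot\det\omega^0
\]
we see that $\chi^0$ is a nonzero multiple of $\det\Gamma$. It has degree $N$ and is coprime to $\det\omega^0$.

The matrices $\psi\Lambda$ form a subspace of codimension $ra$ in $\mathcal Y$, and they are annihilated by $f\mapsto(v_jf(\mu_j))_j\in\R^{ra}$. On the matrices $R\omega$ this map is onto. Hence \eqref{lin} is onto.

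Lemma~\ref{l-ift} now gives an observable closed-loop system whose solutions satisfy \eqref{eq}. In particular, $T_Q=\Gamma^{-1}\Delta$. Taking $w=0$, we get $E_QF_Q^n+\sum_i\Gamma_iE_QF_Q^{n-i}=0$. By observability, $S=\col(E_Q,E_QF_Q,\ldots,E_QF_Q^{n-1})$ is invertible. This $S$ transforms the closed-loop system into \eqref{model}.

\medskip
\emph{Proof of part (b).} Take a left coprime fraction for $T$ with a row reduced denominator. Its row degrees are the observability indices, so they are at most $\lfloor(N-t\alpha)/s\rfloor=\min_i(b_i+\alpha)$. Multiply the rows by powers of $\lambda+1$. We obtain $T=\Gamma^{-1}\Delta$, where $\Gamma$ is row reduced with degrees $n_i=b_i+\alpha$, and $R=[\Gamma\ \ {-\Delta}]$ has the same row degrees.

Let $\pi$ be a monic polynomial of degree $\alpha$ with distinct negative roots, none of which is a root of $\det\Gamma$. Put
\[
\psi=\pi I_s,\qquad\omega^0=\pi I_r,\qquad\Lambda^0=R .
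\]
The matrices $\psi\Lambda$ are the elements of $\mathcal Y$ that vanish at the roots of $\pi$. At these roots $R\omega$ takes arbitrary values. So \eqref{lin} is onto. The polynomial $\chi^0=\pi^t\det\Gamma$ has degree $N$, and it is Hurwitz if $T$ is stable. Lemma~\ref{l-ift} gives $\Gamma T_Q=\Delta$, with $\chi_Q$ Hurwitz in the stable case. Theorem~\ref{t-all} is proved.

\section{Proof of Theorem \ref{t-complex}}\label{s-complex}

Necessity is \eqref{count}. Assume that \eqref{count} holds.

First we reduce to the case $M+P\le N+r$. Suppose that $M+P>N+r$, $M,P\le N$ and $N\ge(s+1)(t+1)$. Then $M,P>r$. We can discard controls and measurements so that $M+P=N+r$ and still $M,P>r$. After this, $MP-Nr=(M-r)(P-r)\ge N-r-1\ge st$, so \eqref{count} still holds.

Now let $M+P\le N+r$. By \eqref{count}, $(M-r)(P-r)\ge st$. By \eqref{count} and \eqref{stand}, $M>s$ and $P>t$, so the two factors cannot both be negative. Thus $M,P>r$.

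It suffices to show that, for a generic plant, the left side of \eqref{match} is a submersion at $(Q,S)=(0,I)$. A matrix $\Xi$ of size $(N+t)\times(N+s)$ annihilates the image of the derivative under the trace pairing exactly when
\begin{equation}\label{ann}
\cC\,\Xi\,\cB=0,\qquad W_2\,\Xi\,U_1=W_1\,\Xi\,U_2,
\end{equation}
where $U_1=\col(I,0)$, $U_2=\col(F,E)$, $W_1=[I\ 0]$ and $W_2=[F\ D]$. For generic $\cA$, the pencils $\lambda U_1-U_2$ and $\lambda W_1-W_2$ have no eigenvalues and have balanced minimal indices. By Kronecker's theorem, each is strictly equivalent to a generic pencil of its size. These equivalences can be absorbed into $\Xi$, $\cB$ and $\cC$. So it suffices to prove that \eqref{ann} forces $\Xi=0$ when $U_1,U_2,W_1,W_2,\cB,\cC$ are independent and generic. We restrict to $\cB$ and $\cC$ of full rank.

The matrices $\Xi$ of rank $\rho\ge1$ form a variety of dimension $\rho(2N+r-\rho)$. Fix one, with a full rank factorization $\Xi=\Xi_1\Xi_2$. Put
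\[
j=\rank\Xi_2\cB,\qquad i=\rho-j,\qquad \rho+\sigma=\rank\col(\Xi_2U_1,\Xi_2U_2)\le N .
\]
The first rank condition has codimension $i(M-j)$. The requirement that $\cC\Xi_1$ annihilate the range of $\Xi_2\cB$ adds $Pj$. The second rank condition has codimension $(\rho-\sigma)(N-\rho-\sigma)$. The requirement that $[W_2\Xi_1\ \ {-W_1\Xi_1}]$ annihilate the corresponding range adds $N(\rho+\sigma)$. Hence the set of all parameters and solutions $\Xi$ with given $i,j,\sigma$ has dimension at most that of the parameter space plus $g(i,j)-\sigma^2$, where
\[
g(i,j)=(r-M)i+(r-P)j+ij=r(i+j)-MP+(M-j)(P-i).
\]
Since $\Xi$ can be rescaled, this set does not dominate the parameter space if $g(i,j)\le\sigma^2$. We prove this inequality.

Full rank of $\cB$ and $\cC$ gives
\begin{equation}\label{rect}
0\le i\le N+s-M,\qquad 0\le j\le\min(M,\,N+t-P).
\end{equation}
Put $\eta=N-i-j\ge-t$. Then $0\le M-j\le\eta+s$ and $P-i\le\eta+t$. So \eqref{count} gives
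\begin{equation}\label{gb}
g(i,j)\le r(N-\eta)-MP+(\eta+s)(\eta+t)\le\eta^2 .
\end{equation}
If $\eta\le0$, then $\sigma\le\eta\le0$, and we are done.

Otherwise, $(i,j)$ lies in the polygon cut from the rectangle \eqref{rect} by $i+j\le N$. Since $M+P\le N+r$, the far corner of the rectangle has $i+j\ge N$. So every vertex of the polygon lies on a coordinate axis or on the line $i+j=N$. On the axes, $g\le0$ because $M,P>r$. On the edge $i+j=N$, $g\le0$ by \eqref{gb}, which also holds for real $i,j$. As $g$ is affine in each variable, $g\le0$ on the remaining edges and then on the whole polygon. Theorem~\ref{t-complex} is proved.

\section{Special cases and examples}

\begin{corollary}
Under \eqref{suff2}, a generic real plant admits a real gain such that $F+GQH$ is Hurwitz and $T_Q=0$. If $s=t$, it also admits a real gain such that $F+GQH$ is Hurwitz and $T_Q=(\lambda+1)^{-1}I$.
\end{corollary}

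This follows from Theorem~\ref{t-all}(b), since $N-t\alpha\ge s$. It gives disturbance decoupling and noninteracting control with internal stability.

\begin{corollary}\label{c-siso}
Let $s=t=1$ and $(M-1)\lfloor P/2\rfloor\ge N+2$. For a generic real plant, every proper real rational function of degree at most $N$ equals $T_Q$ for some real $Q$. If the function is stable, $F+GQH$ can be made Hurwitz.
\end{corollary}

\begin{proof}
Put $k=\lfloor P/2\rfloor$, and let the function have degree $d$. If $d\le N-\alpha$, use Theorem~\ref{t-all}(b). Otherwise $d>\alpha$, because $N\ge2\alpha$. Multiply the numerator and the denominator by $(\lambda+1)^{N-d}$. The nonzero null vectors of $[\Gamma\ \ {-\Delta}]$ have degree at least $d$, so Theorem~\ref{t-all}(a) applies.
\end{proof}

\begin{example}\rm
Let $M=P=10$, $s=t=1$ and $N\ge9$. For a generic real plant with $N\le43$, real gains produce every proper transfer function of degree at most $N$ (Corollary~\ref{c-siso}). For $N\le48$ they assign almost every model (Theorem~\ref{t-real}). For $N=49$, complex gains assign almost every model to a generic plant (Theorem~\ref{t-complex}). For $N\ge50$, AAMA is resolvable for no plant. Only the real case $N=49$ of the AAMA problem is left undecided.
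\end{example}

\begin{example}\label{ex-fail}\rm
Let $N=3$, $s=t=2$ and $M=P=4$. Then \eqref{stand} and \eqref{count} hold, but AAMA is resolvable for no plant. The derivative of $Q\mapsto T_Q$ is $\delta Q\mapsto T_{zu}\,\delta Q\,T_{yw}$. Here $T_{zu}$ is the closed-loop transfer matrix from an additive control to $z$, and $T_{yw}$ is the one from $w$ to $y$. The conditions
\[
(\lambda I-F_Q)x_0=G(u_0+\lambda u_1),\qquad E_Qx_0+J_2(u_0+\lambda u_1)=0
\]
are $10$ linear equations in $11$ unknowns. So $T_{zu}$ has a nonzero null vector $u_0+\lambda u_1$. Likewise, $T_{yw}$ has a nonzero left null row $y_0+\lambda y_1$. If $u_0,u_1$ are independent, then $\delta Q=u_0y_1-u_1y_0\ne0$ lies in the kernel of the derivative. If they are dependent, $T_{zu}$ has a constant null vector, and the kernel is again nonzero. Thus the matrices $T_Q$ form a family of dimension at most $15$, whereas the transfer matrices of generic models form a family of dimension $16$.
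\end{example}

\section{Conclusion}

Matrix coefficient assignment has been extended to the whole input--output equation of a generic plant satisfying \eqref{stand}. For $t\ge1$ the results are as follows.

(1) Real LSOF assigns almost every model under condition \eqref{suff}. For block systems with $r\times r$ blocks, $mk>n$ is necessary and sufficient.

(2) Under \eqref{suff2}, real LSOF assigns every equation and every transfer matrix that obeys the degree restrictions of Theorem~\ref{t-all}. This part also holds for $t=0$.

(3) Over $\C$, the parameter count is the exact criterion in the dimensions covered by Theorem~\ref{t-complex}.

The real problem remains open for dimensions that satisfy \eqref{count} but not \eqref{suff}, apart from cases such as Example~\ref{ex-fail}. We have not described the exceptional models in Theorem~\ref{t-real}. The gains in Sections \ref{s-real} and \ref{s-all} are obtained near degenerate feedbacks and may be large, and no bound on their size is claimed.

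\begin{thebibliography}{99}
\bibitem{BB} R.W. Brockett, C.I. Byrnes, Multivariable Nyquist criteria, root loci, and pole placement: a geometric viewpoint, \emph{IEEE Trans. Automat. Control} 26 (1981), 271--284.
\bibitem{Chen} B.M. Chen, Solvability conditions for disturbance decoupling problems with static measurement feedback, \emph{Internat. J. Control} 68 (1997), 51--60.
\bibitem{DDMV} F. De Ter\'an, F.M. Dopico, D.S. Mackey, P. Van Dooren, Polynomial zigzag matrices, dual minimal bases, and the realization of completely singular polynomials, \emph{Linear Algebra Appl.} 488 (2016), 460--504.
\bibitem{EG} A. Eremenko, A. Gabrielov, Pole placement by static output feedback for generic linear systems, \emph{SIAM J. Control Optim.} 41 (2002), 303--312.
\bibitem{For} G.D. Forney, Minimal bases of rational vector spaces, with applications to multivariable linear systems, \emph{SIAM J. Control} 13 (1975), 493--520.
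\bibitem{GLR} I. Gohberg, P. Lancaster, L. Rodman, \emph{Matrix Polynomials}, Academic Press, 1982.
\bibitem{Hao} Z. Hao, Failure of static output feedback stabilization in dimension twelve with three inputs and four outputs, arXiv:2612.25952 (2026).
\bibitem{KT} F.N. Koumboulis, K.G. Tzierakis, Meeting transfer function requirements via static measurement output feedback, \emph{J. Franklin Inst.} 335 (1998), doi:10.1016/S0016-0032(96)00144-5.
\bibitem{LK} J. Leventides, N. Karcanias, Global asymptotic linearisation of the pole placement map: a closed-form solution for the constant output feedback problem, \emph{Automatica} 31 (1995), 1303--1309.
\bibitem{RSW} J. Rosenthal, J.M. Schumacher, J.C. Willems, Generic eigenvalue assignment by memoryless real output feedback, \emph{Systems Control Lett.} 26 (1995), 253--260.
\bibitem{Sch} A. Schofield, General representations of quivers, \emph{Proc. London Math. Soc.} 65 (1992), 46--64.
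\bibitem{Sri} S. Srinathkumar, Eigenvalue/eigenvector assignment using output feedback, \emph{IEEE Trans. Automat. Control} 23 (1978), 79--81.
\bibitem{WD} S.H. Wang, C.A. Desoer, The exact model matching of linear multivariable systems, \emph{IEEE Trans. Automat. Control} 17 (1972), 347--349.
\bibitem{Wang} X. Wang, Pole placement by static output feedback, \emph{J. Math. Systems Estim. Control} 2 (1992), 205--218.
\bibitem{Wol} W.A. Wolovich, The use of state feedback for exact model matching, \emph{SIAM J. Control} 10 (1972), 512--523.
\bibitem{Z26} V. Zaitsev, Arbitrary matrix coefficient assignment by state feedback for block matrix linear control systems with multiple block inputs, arXiv:2612.32136 (2026).
\bibitem{ZK21} V. Zaitsev, I. Kim, Matrix eigenvalue spectrum assignment for linear control systems by static output feedback, \emph{Linear Algebra Appl.} 613 (2021), 115--150.
\bibitem{ZK25} V. Zaitsev, I. Kim, Arbitrary matrix coefficient assignment for block matrix linear control systems by static output feedback, arXiv:2509.03040 (2025).
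\end{thebibliography}

\end{document}
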